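# Tight Strong-Query Bounds for $k$-Center under Weak and Strong Distance Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *weak–strong distance oracle* model, an $n$-point metric is seen through a free weak oracle, which corrupts each distance independently with probability $\delta<1/2$, and a costly strong oracle, which reveals points exactly. Friggstad, Jamshidian and Vakilian gave a $(6+\varepsilon)$-approximation for $k$-center with $O(k\log n\log\log n)$ strong queries, for metrics of polynomial aspect ratio. Their analysis is valid when the adversary is *oblivious*, that is, fixes its false values before learning which pairs are corrupted.

Our main result, against this adversary, is a polynomial-time $(6+\varepsilon)$-approximation that fails with probability at most $\eta$ and makes $O(k\log(k/\eta))$ strong queries. The bound depends neither on $n$ nor on the aspect ratio, and it is optimal.

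The earlier theorem is stated for an *adaptive* adversary, who sees the corrupted pairs first. We show that in this form it is false, and we determine what replaces it. For $k$ large compared with $\alpha$, an $\alpha$-approximation against an adaptive adversary costs $k(n/k)^{\Theta(1/\alpha)}$ strong queries, up to polylogarithmic factors.

## 1 Introduction

When distances come from a learned model, accurate values are expensive and cheap values are sometimes wrong. Bateni, Dharangutte, Jayaram and Wang [1] modeled this with two oracles. The weak oracle reports every distance for free, but each pair is corrupted, once and for all, with probability $\delta$. The strong oracle is queried on points and gives the exact distances among the points queried so far.

For $k$-center, [1] gave a $(14+\varepsilon)$-approximation with $O(k\log^2 n\log\log n)$ strong queries. Pradhan, Bhattacharya and Jaiswal [4] reached the factor $6+\varepsilon$ with $\widetilde O(k^3)$ queries to single distances. Friggstad, Jamshidian and Vakilian [2] obtained that factor with $O(k\log n\log\log n)$ point queries. They also showed that *row-local* algorithms, which assign a point from its weak distances to the queried points, need $\Omega(k\log(n/k))$ queries, and they asked whether all algorithms need the logarithm. In [3] they proved a general $\Omega(k\log n)$ bound for failure probability $n^{-\Omega(1)}$, and for constant failure probability when $n=k^2$.

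The right answer depends on what the adversary sees. An *oblivious* adversary knows the metric and prepares a false value for every pair before the corrupted pairs are drawn. An *adaptive* adversary chooses the values afterwards.

### 1.1 Our results

We treat $\delta\in(0,1/2)$ and $\varepsilon\in(0,1]$ as constants and write $r$ for the optimal $k$-center radius.

**Theorem 1.** *For every $\eta\in(0,1/2]$ there is a randomized algorithm that makes $O(k\log(k/\eta))$ strong point queries and runs in time polynomial in the input size and $1/\eta$. On every metric and against every oblivious adversary, with probability at least $1-\eta$, it partitions $X$ into at most $k$ clusters with representatives such that*

1. *all representatives are strong-queried, so their mutual distances are known; and*
2. *every point is within $(6+\varepsilon)r$ of its representative.*

This is the sketch of [2, Theorem 1]. For $\eta=n^{-\Theta(1)}$ it costs $O(k\log n)$ queries, which closes the gap between [2] and [3]. For constant $\eta$ it costs $O(k\log k)$ queries, however large $n$ is, so row-locality is a real restriction. The bound is tight in both parameters.

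**Theorem 2.** *There is $C=C(\delta)$ such that the following holds for $k\ge3$, $\eta\le1/20$ and $\min\{n/k,k/\eta\}\ge C$. For every $\alpha\ge1$, finding $\alpha$-approximate centers with probability $1-\eta$ against oblivious adversaries takes $\Omega(\min\{n,k\log(k/\eta)\})$ strong queries in the worst case.*

The restriction on the adversary in Theorem 1 cannot be removed.

**Theorem 3.** *There is $C=C(\delta)$ such that the following holds for $\alpha\ge1$ and $C\alpha\le k<n$. For every algorithm with at most $q$ strong queries, there are a metric of aspect ratio $O(\alpha)$ and an adaptive adversary on which it finds $\alpha$-approximate centers with probability at most*
$$C\alpha^2\,(1+q/k)\,(k/n)^{1/(C\alpha)}.$$

The $k$-center guarantees [1, Theorem 1] and [2, Theorem 1] are stated for the adaptive adversary. Theorem 3, with $\alpha=15$ and $k$ a large constant, shows that they fail in that model. The proofs apply a concentration bound for a fixed witness set to witness sets selected through earlier weak answers. An adaptive adversary can bias that selection. Against an oblivious adversary the argument of [2] is sound.

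The exponent in Theorem 3 is correct up to a constant.

**Theorem 4.** *Suppose, as in [2], that all distances lie in a known range of ratio $\mathrm{poly}(n)$. For every integer $1\le t\le\log n$, a polynomial-time algorithm computes, with high probability against an adaptive adversary, a partition as in Theorem 1 with factor $6t+3$. It uses $O(tk(n/k)^{1/t}\log^2n\log\log n)$ strong queries.*

In particular, let $\log n\le k\le n^{1-\Omega(1)}$. The best factor achievable with $k\cdot\mathrm{polylog}(n)$ queries against an adaptive adversary is then $\Theta(\log n/\log\log n)$.

### 1.2 Technical overview

**Unverified witnesses.** Earlier algorithms strong-query $\Theta(\log n)$ witnesses per cluster, because each witness set must classify $n$ points. We use a large pool of witnesses that are never strong-queried. A semidefinite program yields a leader $z$ and a pool that lies almost entirely within $4r$ of $z$. A second convex program removes points that have many pool members within $2r$. It removes all but $\mathrm{poly}(k/\eta)$ points of the leader's optimal cluster. After $k$ rounds, few enough points remain to run the greedy pass of [2] with $O(\log(k/\eta))$ witnesses per cluster.

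**Reusing persistent noise.** Each round works on a set selected by earlier weak answers. To control this dependence, we read weak answers through a very noisy channel. Given all such readings, the corruptions are still independent with rate below $1/2$. The same tool lets us locate $r$ without searching over all scales.

**The adaptive adversary.** The hard instance is a chain of rapidly shrinking clusters together with one outlier $x$. The adversary disguises every point whose pair with $x$ is uncorrupted as a member of the previous, much larger cluster. Beyond the first cluster, the algorithm therefore finds only witnesses whose answers about $x$ the adversary controls.

### 1.3 Related work

**The weak–strong model.** Median tests against witnesses come from [1]. Section 3.3 uses the greedy pass of [2], and Lemma 9 combines the distance estimate of [4] with Gonzalez's rule [12]. The instance for Theorem 2 is the hidden-outlier construction of [3], tuned to every $\eta$. The sum-of-radii algorithm of [3] treats adaptive adversaries explicitly and does not conflict with Theorem 3. Spanning trees under adaptive corruption are studied in [5].

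**Techniques.** Semidefinite programs are a standard tool against semi-random noise [7], including for same-cluster oracles [6]. Our noisy channel is Warner's randomized response [8], and using privacy to keep data reusable is an idea of Dwork et al. [9]. Rounding to a randomly shifted grid to remove dependence goes back to Saks and Zhou [10]; see also [11].

**Organization.** Section 2 fixes notation. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 proves Theorems 3 and 4.

## 2 Preliminaries

**The model.** The metric $(X,d)$ has $n>k$ points. Each unordered pair is corrupted independently with probability $\delta$, and we put $\gamma=1/2-\delta$. The weak value $\tilde d(e)$ equals $d(e)$ on uncorrupted pairs. On a corrupted pair, an oblivious adversary reports $a(e)$, where the table $a$ is fixed in advance and may depend on $d$. An adaptive adversary chooses the values knowing $d$ and the whole corrupted set. Neither sees the algorithm's coins. We regard $\tilde d(x,x)=0$ as uncorrupted.

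Fix an optimal solution. Its at most $k$ *optimal clusters* partition $X$ and have diameter at most $2r$. On any subset of $X$, Gonzalez's farthest-first rule [12] finds at most $k$ centers with covering radius at most $2r$. Run on $X$ itself, its first $k+1$ points are pairwise at least $r$ apart.

**Medians.** Let $\mathrm{md}(x,W)$ be the median of the values $\tilde d(x,w)$, $w\in W$. Call $W$ *honest for $x$* if more than half of these pairs are uncorrupted.

**Lemma 5** ([1]). *If $W\subseteq B(c,\rho)$ is honest for $x$, then $|\mathrm{md}(x,W)-d(x,c)|\le\rho$. If the pairs are corrupted independently with probability at most $1/2-\gamma/2$ each, then $W$ is honest for $x$ except with probability $e^{-\gamma^2|W|/2}$.*

*Proof.* An interval containing more than half of the values contains the median. The second claim is Hoeffding's inequality [16]. ∎

**Matrices.** We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The sum of the entries of $Y$ on $A\times B$ is $Y(A,B)$, and $Q_x$ is row $x$ of $Q$. The relation $\le$ is entrywise. We use three standard facts.

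- **(M1)** Suppose a matrix has at most $N$ rows and columns, and its entries are centered, bounded by $2$, and independent (possibly up to symmetry). Then its norm is $O(\sqrt N)$ except with probability $4e^{-N}$ [13, Theorem 4.4.5 and Corollary 4.4.8].
- **(M2)** If $Y\succeq0$ has diagonal entries at most $1$, then $\|Y\circ E\|\le\|E\|$ [14, Section 5.5].
- **(M3)** We have $|\langle Q,E\rangle|\le\|Q\|_*\|E\|$. An $a\times h$ block of ones has nuclear norm $\sqrt{ah}$.

## 3 Main result: a sketch with $O(k\log(k/\eta))$ strong queries

In this section the adversary is oblivious. Let $P=\lceil C_0k/\eta\rceil$ for a large enough constant $C_0=C_0(\delta,\varepsilon)$, and set
$$\beta=P^{-7},\quad \kappa=P^{-8},\quad \phi=P^{-18},\quad M=P^{130},\quad J=P^4,\quad L=\lceil1000\gamma^{-2}\ln P\rceil .$$
The exponents are not optimized. The target is $O(kL)$ strong queries.

### 3.1 Reusing the weak oracle

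A *reading* of a pair $e$ at threshold $\lambda$ is a random sign, generated with new coins. Its mean is $\beta$ if $\tilde d(e)\le\lambda$, and $-\beta$ otherwise.

A *reading process* is a randomized procedure that accesses the weak oracle only through readings, at most $P^6$ per unordered pair. It may use $d$ freely. Its *history* consists of the signs obtained so far and its own coins, excluding the coins inside readings.

**Lemma 6.** *Conditioned on any history of a reading process, the pairs are corrupted independently, each with probability at most $1/2-\gamma/2$. New readings of distinct pairs are conditionally independent. Their conditional mean is at least $\kappa$ when $d(e)\le\lambda$, and at most $-\kappa$ otherwise.*

*Proof.* Let $b_e$ indicate that $e$ is corrupted. Since the adversary is oblivious, $\tilde d(e)$ is a function of $b_e$ alone. The likelihood of a history is therefore proportional to $\prod_e\ell_e(b_e)$, where each $\ell_e(b_e)$ is a product of at most $P^6$ factors $(1\pm\beta)/2$. So the posterior is a product measure, in which $b_e=1$ has probability at most
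$$\delta\Big(\frac{1+\beta}{1-\beta}\Big)^{P^6}\le\delta e^{3/P}\le\frac12-\frac\gamma2 .$$
A new reading is thus biased toward the truth by at least $\beta\gamma\ge\kappa$. ∎

### 3.2 The procedure

The following procedure makes no strong queries.

> **Algorithm 1: Reduce$(V,\lambda)$.** Set $U=V$. While $N:=|U|>M$, and for at most $k$ rounds, do the following with $\Lambda=\lfloor P\sqrt N\rfloor$ and $\theta=\kappa\phi N/2$. All readings use threshold $\lambda$.
>
> **(A) Pool.** Let $S$ be a symmetric $U\times U$ matrix with one new reading per unordered pair, including the diagonal. Maximize $Y(U,U)$ over $U\times U$ matrices $Y,Z$ subject to
> $$Y\succeq0,\qquad 0\le Y\le1,\qquad Z\le Y\circ S,\qquad\|Z\|\le\Lambda .$$
> Fail if the value found is below $N^2/(2k)$. Otherwise draw a *leader* $z$ with probability $Y(z,U)/Y(U,U)$, and put $H=\{v:Y_{zv}\ge\phi\}$.
>
> **(B) Sweep.** Let $S'$ contain one new reading for each ordered pair in $U\times H$. Starting from $U'=U$, maximize over $Q\in[0,1]^{U'\times H}$ the concave function
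> $$\Phi(Q)=\langle Q,S_{U'\times H}\rangle-\theta\sum_{x\in U'}\|Q_x\|_\infty-\Lambda\|Q\|_* .$$
> Row $x$ *passes* if $\langle Q_x,S'_x\rangle>\theta\|Q_x\|_\infty$. Delete the first passing row from $U'$ and maximize again, until no row passes.
>
> **(C) Remove.** The *group* of $z$ is $(U\setminus U')\cup\{z\}$. Record $z$ and $P^{27}$ independent uniform points of $U$ as *samples*. Then remove the group from $U$.
>
> At the end, fail if $|U|>M$. Otherwise return the groups, leaders, samples and the *remainder* $U$.

Both feasible regions are bounded and contain an explicit ball of radius $1/\mathrm{poly}(N)$. The ellipsoid method [15] therefore finds, deterministically and in polynomial time, a feasible point within additive error $1$ of the optimum. This accuracy suffices. One call reads each pair at most $3k\le P$ times, so a reading process can make $P^5$ calls.

**Lemma 7.** *Suppose a reading process calls* Reduce$(V,\lambda)$, *and condition on its history before the call. Fix a partition of $V$ into at most $k$ classes of diameter at most $\rho$, and a set $F\subseteq V$ with $|F|\le k+1$. Except with probability $P^{-6}$:*

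- *(a) if $\rho\le\lambda$, the call does not fail and its leaders lie in distinct classes;*
- *(b) every point of a group is within $2\lambda+\rho$ of its leader;*
- *(c) every point of $F$ that lies in a group is within $\lambda$ of a sample.*

*Proof.* Consider one round, and restrict the classes to $U$. Let $\bar S$ be the mean of $S$ given the history before the round. We may assume
$$\|S-\bar S\|\le\Lambda,\qquad\|S_{U\times H}-S'\|\le\Lambda. \tag{1}$$
The first bound follows from Lemma 6 and (M1). For the second, condition on the weak oracle. Corresponding entries of $S$ and $S'$ are drawn with the same mean, so we apply (M1) to each matrix minus this mean. In total, (1) fails with probability at most $12e^{-N}\le P^{-7}$.

**The program has a large solution.** Suppose $\rho\le\lambda$. Let $Y^*$ be the indicator matrix of lying in the same class, and let $Z^*=Y^*\circ(S-\bar S)$. Since $\bar S\ge0$ inside classes, $Z^*\le Y^*\circ S$. By (M2), $\|Z^*\|\le\Lambda$. Finally $Y^*(U,U)\ge N^2/k$, so step (A) does not fail.

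From now on, assume that step (A) found a solution $(Y,Z)$ without failing. Let $A_z$ be the class of $z$.

**The pool meets the leader's class.** For a class $A$, put $B=\{x\in A:Y(x,A)<2\phi N\}$. Then $Y(B,B)\le2\phi N^2$. Cauchy–Schwarz for the form $Y\succeq0$ gives
$$\Pr[z\in B]=\frac{Y(B,U)}{Y(U,U)}\le\sqrt{\frac{Y(B,B)}{Y(U,U)}}\le\sqrt{4k\phi}.$$
Summing over classes, $Y(z,A_z)\ge2\phi N$ except with probability $P^{-7}$. Entries outside $H$ contribute at most $\phi N$, so
$$|H\cap A_z|\ge\phi N. \tag{2}$$

**Most of the pool is near the leader.** For a class $A$, put $A^{\mathrm{far}}=\{v\in U:d(v,A)>\lambda\}$. On $A\times A^{\mathrm{far}}$ we have $\bar S\le-\kappa$. By feasibility, (1) and (M2),
$$-\Lambda N\le Z(A,A^{\mathrm{far}})\le(Y\circ S)(A,A^{\mathrm{far}})\le-\kappa Y(A,A^{\mathrm{far}})+\Lambda N .$$
Hence $Y(A,A^{\mathrm{far}})\le2\Lambda N/\kappa$. Each point is the leader with probability at most $2k/N$, and $|H\cap A_z^{\mathrm{far}}|\le Y(z,A_z^{\mathrm{far}})/\phi$. Therefore
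$$\mathbb E\,|H\cap A_z^{\mathrm{far}}|\le\frac{4k^2\Lambda}{\kappa\phi}.$$
By Markov's inequality, this count exceeds $\theta/2$ with probability at most $16k^2P^{53}/\sqrt N\le P^{-7}$. So we may assume
$$|\{v\in H:d(v,z)>\lambda+\rho\}|\le\theta/2. \tag{3}$$

**The sweep deletes only near points.** Fix $x$ with at most $\theta/2$ points of $H$ within distance $\lambda$. Condition on the history through step (A) and on all rows of $S'$ other than $x$. Lemma 6 applies, since row $x$ could have been read last. For any fixed $w\in[0,1]^H$, the sum $\langle w,S'_x\rangle$ then has independent terms and mean at most $\theta/2$. By Hoeffding's inequality it exceeds $\theta$ with probability at most $e^{-\theta^2/(8N)}$.

Consider the modified sweep in which row $x$ is never allowed to pass. It produces at most $N$ matrices $Q$, all determined by our conditioning. The real sweep produces the same matrices up to the first time $x$ passes. Take a union bound over their normalized rows $Q_x/\|Q_x\|_\infty$ (a zero row never passes) and over $x$. Except with probability $N^2e^{-\theta^2/(8N)}\le P^{-7}$,
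$$\text{every deleted point has more than }\theta/2\text{ points of }H\text{ within distance }\lambda. \tag{4}$$

Statements (3) and (4) give (b). A point of $F$ with more than $\theta/2$ points of $U$ within distance $\lambda$ has a sample among them, except with probability $(1-P^{-26}/4)^{P^{27}}\le e^{-P/4}$. Since leaders are themselves samples, (4) gives (c) except with probability $(k+1)e^{-P/4}\le P^{-7}$.

**The sweep nearly empties the leader's class.** Suppose $\rho\le\lambda$. No row of the last matrix $Q$ passes, so (1) and (M3) give
$$\Phi(Q)\le\sum_{x\in U'}\big(\langle Q_x,S'_x\rangle-\theta\|Q_x\|_\infty\big)\le0 .$$
The maximum of $\Phi$ is therefore at most $1$. Let $a=|U'\cap A_z|$ and $h=|H\cap A_z|$. By (2), $\theta\le\kappa h/2$. Evaluating $\Phi$ at the indicator of $(U'\cap A_z)\times(H\cap A_z)$ gives
$$1\ge\kappa ah-\theta a-2\Lambda\sqrt{ah}\ge\kappa ah/2-2\Lambda\sqrt{ah}.$$
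If $a\ge1$, this implies $\kappa ah/2\le3\Lambda\sqrt{ah}$, so $a\le36\Lambda^2/(\kappa^2h)\le P^{37}$.

Since $P^{37}<\phi M$, inequality (2) prevents this class from supplying a later leader. If all $k$ rounds take place, at most $kP^{37}\le M$ points remain. This proves (a). The total error probability is at most $5kP^{-7}\le P^{-6}$. ∎

### 3.3 Testing a radius

We finish the clustering with the greedy pass of [2].

> **Algorithm 2: Test$(\lambda)$.** Run Reduce$(X,\lambda)$, and reject if it fails. Strong-query the leaders and make them the representatives of their groups. Every representative $c$ keeps a list $W_c$, initially $\{c\}$, and is *full* when $|W_c|=L$. Process each point $x$ of the remainder in a fixed order.
>
> 1. If a full $c$ has $\mathrm{md}(x,W_c)\le2\lambda$, assign $x$ to $c$.
> 2. Otherwise strong-query $x$. If a non-full $c$ has $d(x,c)\le\lambda$, assign $x$ to $c$ and add it to $W_c$.
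> 3. Otherwise make $x$ a representative. Reject if there are now more than $k$.

**Lemma 8.** Test$(\lambda)$ *makes at most $kL+1$ strong queries. For fixed $\lambda$, the following holds except with probability $P^{-5}$. The test accepts if $\lambda\ge2r$, and any clustering it returns has radius at most $\max\{3\lambda,2\lambda+2r\}$.*

*Proof.* Every queried point enters a list, which gives the query bound. Apply Lemma 7 to the optimal clusters, with $\rho=2r$, and condition on the history of Reduce.

When $x$ is processed, the greedy pass has not yet looked at any pair containing $x$. By Lemmas 5 and 6, all full lists are honest for the points tested against them, except with probability $kMe^{-\gamma^2L/2}\le P^{-6}$.

On this event, step 1 assigns only points within $3\lambda$ of their representative. Lemma 7(b) covers the groups, so the radius bound follows.

Step 1 also assigns every point that is within $\lambda$ of a full representative. So a representative opened in step 3 is more than $\lambda$ from all earlier ones. If $\lambda\ge2r$, this and Lemma 7(a) place all representatives in distinct optimal clusters, and the test accepts. ∎

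### 3.4 Locating the radius, and the sketch

A search over all scales would bring back a dependence on $n$. We estimate $r$ directly, using two subroutines. The first handles small sets.

**Lemma 9.** *Let $T$ be produced by a reading process, with $|T|\le P^{136}$. With $kL+1$ strong queries we can compute, except with probability $P^{-6}$, a number $b\le8r$ such that $k$ balls of radius $b$ cover $T$.*

*Proof.* If $|T|\le kL+1$, query everything and use Gonzalez's rule. Otherwise let the queried set $T_0$ start as the first $L$ points of $T$. For $c\in T_0$, let $W_c$ be the $L$ points of $T_0$ nearest to $c$, and let $\rho_c$ be their largest distance from $c$. Define
$$u(x)=\min_{c\in T_0}\big(\rho_c+\mathrm{md}(x,W_c)\big).$$
Repeatedly add to $T_0$ the point of $T\setminus T_0$ maximizing $u$, until $|T_0|=kL+1$. Break all ties by a fixed order.

Fix $x$ outside the initial set. The same selection rule on $T\setminus\{x\}$ looks at no pair containing $x$, and it agrees with the real run until $x$ is selected. So $x$ is tested against a subfamily of at most $|T|^2$ sets that are independent of its pairs. By Lemmas 5 and 6, all tests are honest except with probability $|T|^3e^{-\gamma^2L/2}\le P^{-6}$. Then, at every step,
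$$d(x,T_0)\le u(x)\le\min_{c\in T_0}\big(d(x,c)+2\rho_c\big).$$

Let $u^*$ be the smallest score of a selected point at its time of selection. All of $T$ is within $u^*$ of the final $T_0$. Some optimal cluster contains at least $L+1$ points of $T_0$. When the last of them was selected, an earlier one $c$ had $\rho_c\le2r$, so $u^*\le6r$. Return $u^*$ plus the Gonzalez radius of $T_0$. ∎

The second subroutine measures a large set.

**Lemma 10.** *Let $G$ be produced by a reading process, with $|G|>M$. With $L+2$ strong queries we can compute, except with probability $P^{-6}$, a number $D\in[\mathrm{diam}(G)/6,\mathrm{diam}(G)]$.*

*Proof.* Query a fixed $s\in G$, a point $x^*\in G$ maximizing $\mathrm{md}(x,G)$, and $L$ uniform points of $G$. Let $D$ be the largest distance from $s$ to these points.

Except with probability $e^{-\gamma L/8}$, fewer than $\gamma|G|/8$ points of $G$ lie outside $B(s,D)$. By Lemma 6, except with probability $|G|e^{-\gamma^2|G|/8}$, every $x\in G$ has at most $(1/2-\gamma/4)|G|$ corrupted pairs into $G$. On these events $|\mathrm{md}(x,G)-d(x,s)|\le D$ for all $x\in G$. Hence
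$$d(x,s)\le\mathrm{md}(x^*,G)+D\le d(x^*,s)+2D\le3D. \qquad ∎$$

**Lemma 11.** *With $O(kL)$ strong queries we can compute, except with probability $O(1/P)$, a number $\hat r\in[r/8,8r]$.*

*Proof.* We build a small set $T$, initially empty. To *create* a set $G$ means the following. If $|G|\le M$, add $G$ to $T$. Otherwise call $G$ *active*, add one of its points to $T$, and compute $D$ by Lemma 10. Then draw a new uniform residue $\sigma$ modulo $J$, and let $\Delta(G)$ be the largest $2^i\le D$ with $i\equiv\sigma\pmod J$.

> **Algorithm 3: Estimate.**
>
> **Stage 1.** Create $X$. While there is an active set, take the one $G$ with largest $\Delta(G)$. Draw $j\in\{1,\dots,J\}$ uniformly and run Reduce$(G,2^{-j}\Delta(G))$. If it fails, or its groups would raise the number of created sets above $2k$, end the stage with $\Delta^*=\Delta(G)$. Otherwise deactivate $G$, create the groups, and add the remainder to $T$. If no active set is left, put $\Delta^*=0$.
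>
> **Stage 2.** If $\Delta^*>0$, run Reduce$(X,2^i\Delta^*)$ for every integer $|i|\le3J$. Add the remainders and samples of the successful calls to $T$. Let $\lambda_0$ be the largest threshold that failed in this stage, or $0$ if there is none.
>
> **Stage 3.** Compute $b$ by Lemma 9, and return $\hat r=\max\{\lambda_0,b\}$.

Every completed iteration of Stage 1 creates a set. So there are at most $2k+6J+1\le P^5$ calls to Reduce, and $|T|\le P^{136}$. The number of strong queries is at most $2k(L+2)+kL+1$.

**Passing to a reading process.** Lemma 10 looks at raw weak values, so Stages 1 and 2 are not literally a reading process. Define the *ideal* process by rounding $\mathrm{diam}(G)$ in place of $D$. This is a reading process.

Run it, and compute each $D$ on the side without using it. The interval $(\mathrm{diam}(G)/6,\mathrm{diam}(G)]$ contains at most three powers of two. So the two roundings agree for all active sets, except with probability $2k(P^{-6}+3/J)\le1/P$. When they agree, the real and ideal runs coincide. It thus suffices to analyze the ideal process, in which
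$$\Delta(G)\le\mathrm{diam}(G)<2^J\Delta(G). \tag{5}$$
We assume that Lemma 7 holds for each call to which we apply it, and that Lemma 9 holds. This excludes probability $O(1/P)$.

**Stage 1 finds the rough scale.** We claim that after Stage 1,
$$\text{every point of }X\text{ is within }2^J\Delta^*\text{ of }T,\qquad\text{and}\qquad\Delta^*\le2^{2J+2}r. \tag{6}$$
Every point is in $T$ or in an active set, so the first part follows from (5).

Call an iteration *coarse* if $\Delta(G)>2^{J+2}r$. Its threshold then satisfies $\lambda>4r$. A given pair of optimal centers has distance in $(\lambda/2,4\lambda]$ for at most three values of $j$. Except with probability $3k^3/J\le1/P$, no such pair occurs in any iteration.

In a coarse iteration, every distance in $X$ is then less than $\lambda$ or more than $3\lambda$. So being within distance $\lambda$ is an equivalence relation, and its classes are unions of optimal clusters. Apply Lemma 7 to these classes, restricted to $G$, with $\rho=\lambda$. The call succeeds, each group lies inside one class, and different groups lie in different classes. Also $G$ meets at least two classes, since $\lambda<\mathrm{diam}(G)$.

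Let $I(G)$ be the set of optimal clusters that meet $G$. We have shown that the sets $I(G')$ of the new groups are disjoint, nonempty, proper subsets of $I(G)$. While all iterations are coarse, the created sets thus give a laminar family of distinct nonempty subsets of a $k$-element set. Such a family has at most $2k-1$ members, so neither early stopping rule applies.

Hence either $\Delta^*=0$, or some iteration is not coarse. At the first such iteration, all active sets have diameter below $2^{2J+2}r$ by (5). Later active sets are subsets of these, which proves (6).

**The estimate is accurate.** Apply Lemma 7 in Stage 2 to the optimal clusters, with $F$ a fixed set of $k+1$ points pairwise at least $r$ apart. Part (a) gives $\lambda_0<2r$, so $\hat r\le8r$.

Suppose all points of $F$ are within $r/4$ of $T$. Then $T$ contains $k+1$ points pairwise at least $r/2$ apart, and so $b\ge r/4$. By (6), this happens when $2^J\Delta^*\le r/4$.

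Otherwise $2^{-2J-2}\Delta^*\le r<2^{J+2}\Delta^*$, so Stage 2 tries some $\lambda\in(r/8,r/4]$. If that call fails, then $\lambda_0>r/8$. If it succeeds, Lemma 7(c) puts $F$ within $r/4$ of $T$. In every case $\hat r\ge r/8$. ∎

*Proof of Theorem 1.* Compute $\hat r$. Run Test$(\lambda)$, with new coins, for every power $\lambda$ of $1+\varepsilon/6$ in $[\hat r/8,32\hat r]$. Output the clustering of the smallest accepted $\lambda$.

If $\hat r\in[r/8,8r]$, all tested values are among the $O(1/\varepsilon)$ powers in $[r/64,256r]$. This set depends only on the metric. A union bound over it makes Lemma 8 hold for all tests, even though $\hat r$ depends on the weak oracle.

Some tested value lies in $[2r,2(1+\varepsilon/6)r]$ and is accepted. The output radius is therefore at most $(6+\varepsilon)r$, and all representatives were strong-queried. There are $O(kL)=O(k\log(k/\eta))$ strong queries, and the error probability is $O(1/P)\le\eta$ for $C_0$ large enough. ∎

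## 4 An $\Omega(k\log(k/\eta))$ lower bound for all algorithms

Following [3], we hide outliers in small blocks.

*Proof of Theorem 2.* Let $m=\lfloor(k-1)/2\rfloor$ and $m_0=\lceil m/2\rceil\ge k/8$. Put
$$s=\Big\lfloor\min\Big\{\frac nk,\ \log_{1/\delta}\frac{m_0}{20\eta}\Big\}\Big\rfloor,\qquad p=\frac{10\eta}{m_0}\le\frac{\delta^s}2 .$$
For large $C$ we have $s\ge32$.

**The instance.** Form $m$ blocks of $s$ points, and put all other points in one extra cluster. Independently with probability $p_0$, each block has one uniformly placed outlier. Two non-outliers in the same block, or two points of the extra cluster, are at distance $1$. All other distances are $2\alpha$. The optimum is at most $1$, so an $\alpha$-approximation must make every outlier a center.

The adversary reports $1$ on corrupted pairs inside a block, and the truth elsewhere. Call a block *silent* if all its weak values are $1$. A silent block contains an outlier with conditional probability
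$$\frac{p_0\delta^{s-1}}{1-p_0+p_0\delta^{s-1}}.$$
Choose $p_0\le1/2$ so that this equals $p$. With probability at least $1/2$, at least $m_0$ blocks are silent.

**The failure probability.** Fix the algorithm's coins, such weak answers, and the contents of all blocks except the first $m_0$ silent ones. These $m_0$ blocks independently contain a uniformly placed outlier with probability $p$.

Suppose the algorithm makes at most $q$ queries, where $q+k\le m_0s/2$. Run it on the instance where these blocks have no outlier. At least $m_0s/2$ of their points are neither queried nor chosen as centers. If exactly one outlier is present in these blocks and it is such a point, the run is unchanged and the algorithm fails. The failure probability is therefore at least
$$\frac12\cdot\frac{m_0s}2\cdot\frac ps(1-p)^{m_0-1}\ge\frac52\eta(1-10\eta)>\eta .$$
So a correct algorithm has $q>m_0s/2-k\ge ks/32$. ∎

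## 5 The adaptive adversary

### 5.1 The hard instance

Put
$$R=\lceil4/\delta\rceil,\quad t=\lceil2R\alpha\rceil,\quad p=(k/n)^{1/(t+1)},\quad\Omega=\{R-1,\dots,2t+2R+1\},\quad K=|\Omega| .$$
We may assume $p\le\delta^2/(2K)$, since otherwise the bound we prove exceeds $1$.

**The metric.** A *chain* has $N\ge n/k$ points. A uniformly random point $x$, the *outlier*, has level $\ell(x)=-t$. Every other point independently has level $j\in\{0,\dots,t\}$ with probability proportional to $p^j$. For $u\ne v$, let
$$d(u,v)=|\ell(u)-\ell(v)|+\xi_{uv},$$
where the $\xi_{uv}$ are independent and uniform in $\{R,\dots,2R\}$. Both summands satisfy the triangle inequality, so $d$ is a metric. Let $\mu_j$ be the law of a distance across a level gap $j$.

**Apparent levels.** Call $u\ne x$ *shifted* if $\ell(u)\ge1$ and the pair $\{x,u\}$ is uncorrupted. Its *apparent level* $\pi(u)$ is $\ell(u)-1$ if it is shifted, and $\ell(u)$ otherwise. Set $\pi(x)=t$. Given $x$, the other apparent levels are independent and identically distributed, with
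$$\Pr[\pi(u)=t]\ge\delta p^t/2,\qquad e_j:=\Pr[u\text{ is shifted}\mid\pi(u)=j]\le p/\delta . \tag{7}$$

**The adversary.** For $0\le j\le t$, let $\nu_j=\nu_j'+\nu''$. Here $\nu_j'$ spreads mass $1-\delta/2$ uniformly over $\{j+R-1,\dots,j+2R+1\}$, and $\nu''$ spreads mass $\delta/2$ uniformly over $\Omega$. Since $R\ge4/\delta$,
$$(1-\delta)\mu_{j'}\le\nu_j'\quad\text{pointwise, whenever }|j-j'|\le1 . \tag{8}$$
The adversary makes each $\tilde d(u,v)$ follow the law $\nu_{|\pi(u)-\pi(v)|}$. For this, it suffices that the measure contributed by uncorrupted answers lies below the target law. Corrupted answers are then drawn independently from the normalized difference. There are two cases.

- For $u,v\ne x$, condition on all true and apparent levels. The true and apparent gaps differ by at most $1$, so (8) applies.
- For a pair $\{x,u\}$, condition only on $x$ and on $\pi(u)=j$. The target is $\nu_{t-j}$. Shifted points contribute $e_j\mu_{t+j+1}$, which is at most $\nu''$ by (7) and the bound on $p$. An unshifted point can have an uncorrupted pair with $x$ only when $j=0$. This contributes at most $(1-\delta)\mu_t\le\nu_t'$.

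### 5.2 The lower bound

**Lemma 12.** *Suppose a procedure sees all weak answers of a chain and strong-queries points one at a time. The outlier is among its first $s$ queries with probability at most $4Ksp/\delta^2$.*

*Proof.* Let $\omega_j$ be the joint law of $(\tilde d(u,v),d(u,v))$ for two unshifted points $u,v\ne x$ with gap $j$. Its first marginal is $\nu_j$.

Define *substitute distances* $d^\circ$ as follows. On pairs of unshifted points other than $x$, let $d^\circ=d$. On any other pair with apparent gap $j$, draw $d^\circ$ independently from the second coordinate of $\omega_j$, conditioned on the first being the weak answer.

Given $x$ and $\pi$, the values $(\tilde d(u,v),d^\circ(u,v))$ are independent across pairs, with laws $\omega_{|\pi(u)-\pi(v)|}$. For pairs avoiding $x$, this remains true if we also condition on the shifted set and on all values at pairs containing $x$. We draw two conclusions.

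First, the law of $(\tilde d,d^\circ)$ given $x$ and $\pi$ does not depend on $x$. So given $(\pi,\tilde d,d^\circ)$, the outlier is uniform in $\pi^{-1}(t)$. This set has size $1+\mathrm{Bin}(N-1,p')$, where $p'\ge\delta p^t/2$. Since $N\ge p^{-(t+1)}$,
$$\mathbb E\big[1/|\pi^{-1}(t)|\big]\le\frac1{Np'}\le\frac{2p}\delta .$$

Second, given $x$ and $\pi$, only the value $\tilde d(x,u)$ carries information on whether $u$ is shifted. Every value in $\Omega$ has probability at least $\delta/(2K)$. By (7), the probability that $u$ is shifted given $(x,\pi,\tilde d,d^\circ)$ is at most $2Kp/\delta^2$.

Now run the procedure with $d^\circ$ as its strong oracle. Its queries depend only on $\tilde d$, $d^\circ$ and its coins. The first $s$ queries include $x$ or a shifted point with probability at most
$$s\big(2p/\delta+2Kp/\delta^2\big)\le4Ksp/\delta^2 .$$
If they include no such point, then $d^\circ=d$ on the queried points, and the real run makes the same $s$ queries. ∎

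*Proof of Theorem 3.* Take $C$ large enough that $t+2\le C\alpha$. Split $X$ evenly into $m=\lfloor k/(t+2)\rfloor$ independent chains. Each has at least $n/k$ points. Distances between chains equal $2t+2R$ and are reported truthfully.

One center per level of each chain gives radius at most $2R$. Each outlier is at distance at least $t+R>2R\alpha$ from all other points. So an $\alpha$-approximation contains all $m$ outliers.

Let the algorithm query its centers at the end, for at most $q+k$ queries in total. At least $m/2$ chains receive at most $s=\lfloor2(q+k)/m\rfloor$ queries. On success, each of these chains has its outlier among its first $s$ queries. Lemma 12 applies to each chain, since the others can be simulated independently. By Markov's inequality, the success probability is at most
$$8Ksp/\delta^2\le32K(t+2)\delta^{-2}(1+q/k)\,p .$$
Since $K$ and $t$ are $O(\alpha)$, this is the claimed bound. Averaging fixes one metric and one adversary. ∎

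### 5.3 The algorithm

The attack works because the witnesses found are a biased part of their cluster. We avoid this by sampling witnesses uniformly from an entire true ball.

*Proof of Theorem 4.* In this proof, $L=\lceil C'\log n\rceil$ for a large constant $C'=C'(\delta)$, and $g=(n/k)^{1/t}$.

The metric has at most $n^2$ distinct balls. With high probability, for every point $x$ and every ball $B$ with $|B|\ge L$, at most $(1/2-\gamma/2)|B|$ pairs from $x$ to $B$ are corrupted. Assume this, and fix all weak answers. Only the algorithm's coins remain random.

**The test.** For a guess $\lambda$, we maintain a set $\mathcal C$ of centers, pairwise more than $\lambda$ apart, with witness sets $W_c\subseteq B(c,\lambda)$. Let $f(x)=\min_{c\in\mathcal C}\mathrm{md}(x,W_c)$, which is infinite initially. Put $U_0=X$, and $U_j=\{x:f(x)>3j\lambda\}$ for $1\le j\le t$. While $|U_t|>4kL$, perform the following round.

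1. Choose $j\in\{1,\dots,t\}$ with $|U_{j-1}|\le g|U_j|$. It exists because $|U_0|/|U_t|<g^t$.
2. Independently sample $T_1\subseteq U_j$ and $T_2\subseteq U_{j-1}$, keeping each point with probability $4kL/|U_j|$. Strong-query both sets.
3. Go through $c\in T_1$ and put $W_c=T_2\cap B(c,\lambda)$. Add $c$ to $\mathcal C$ if $|W_c|\ge L$ and $d(c,\mathcal C)>\lambda$.
4. Update $f$. Reject if $|U_j|$ has not at least halved.

After the last round, assign each point outside $U_t$ to a center attaining $f$. Query $U_t$, and extend $\mathcal C$ greedily until every point of $U_t$ can be assigned within $\lambda$. Reject if $|\mathcal C|>k$.

The sets $U_j$ only shrink, so there are $O(t\log n)$ rounds. With high probability each makes $O(kLg)$ queries.

**Soundness.** We show by induction that, with high probability, the witness set of every center is honest for every point. By Lemma 5, this gives $|f(x)-d(x,\mathcal C)|\le\lambda$.

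At the start of a round, let $c\in U_j$ and $v\in B(c,\lambda)$. Then
$$f(v)\ge d(v,\mathcal C)-\lambda\ge d(c,\mathcal C)-2\lambda\ge f(c)-3\lambda .$$
So the whole ball $B(c,\lambda)$ lies in $U_{j-1}$. Given its size, $T_2\cap B(c,\lambda)$ is thus a uniform subset of that ball. By Hoeffding's inequality for sampling without replacement [16], it has size at least $L$ and is dishonest for a given $x$ with probability at most $e^{-\gamma^2L/2}$. A union bound over $c$, $x$ and the rounds completes the induction. An accepted clustering therefore has radius at most $(3t+1)\lambda$.

**Completeness.** Let $\lambda\ge2r$. Centers lie in distinct optimal clusters, so $|\mathcal C|\le k$.

Consider an optimal cluster with at least $|U_j|/(2k)$ points in $U_j$. With high probability, both samples contain at least $L$ of its points. A point of this cluster in $T_1$ then becomes a center or is within $\lambda$ of one. Afterwards the whole cluster has $f\le3\lambda$, so it leaves $U_j$. The other clusters hold at most half of $U_j$, so the test does not reject.

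**The search.** Use a grid of ratio $1+1/(6t+2)$ that starts below the smallest distance and ends above twice the largest. With $O(\log\log n)$ tests, binary search finds an accepted $\lambda$ that is either the first grid value or follows a rejected one. Then $\lambda\le2r(1+1/(6t+2))$, and the radius is at most $(6t+3)r$. ∎

## Discussion

Against an oblivious adversary, a constant-factor $k$-center solution costs $\Theta(\min\{n,k\log(k/\eta)\})$ strong queries in the range of Theorem 2. We have kept the factor $6+\varepsilon$ of [2, 4] and do not claim that it is optimal at this budget. Unlike the algorithm of [2], ours is randomized, may read all weak distances, and solves convex programs. A near-linear-time algorithm with the same number of strong queries would be interesting.

Against an adaptive adversary, Theorems 3 and 4 determine the exponent of $n/k$ up to a constant that depends on $\delta$. We do not know its exact value.
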